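# Blind Source Separation: Which Symmetric Sources Admit a Single-Snapshot Output Cost Function Without False Minima?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sample averaging and stochastic gradient descent are simplest when the cost function is the expectation of a function of one snapshot of the beamformer outputs. We ask when such a cost, without prewhitening, constraints or a determinant term, can separate all sources of a noise-free mixture. We answer this for $K\ge2$ independent sources of finite variance that are real symmetric or complex circular. It is possible if and only if at most one source is Gaussian and *no source has constant modulus*. Under this condition we construct a cost, depending on the source distributions but not on the mixing matrix, all of whose local minima separate. With two snapshots, only the Gaussian restriction remains. We then study the single-snapshot form of the multiuser constant modulus cost, for proper complex sources with a common kurtosis $\kappa\notin\{1,2\}$. We give an interval of penalty weights for which it has no false local minima, for every $K$. For $1<\kappa<2$ its length is optimal within a factor of 12. For two sources we find the exact interval.**

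***Index Terms*—Blind source separation, constant modulus algorithm, contrast functions, local minima.**

## I. INTRODUCTION

Many blind receivers minimize the expectation of a fixed function of their output, the constant modulus algorithm (CMA) being the standard example. One snapshot then gives an unbiased gradient, and the finite sample cost is a plain average. Leshem and van der Veen [1] studied the local minima of such averages.

Recovering all sources at once requires a way to keep different outputs from locking onto the same source. The multiuser CMA [2], [3] penalizes the squared cross-correlations $|E\,y_i\bar y_j|^2$, which are nonlinear functions of expectations. In [1, eq. (5)] this cost is brought into single-snapshot form, and there the penalty reads $E|y_i|^2|y_j|^2$. The two versions behave differently. For constant modulus sources the second takes the same value whether two outputs carry the same source or different ones.

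This raises two questions. Can any single-snapshot function of the outputs separate such sources? And for which sources does the cost in [1] separate?

Classical identifiability requires only that at most one source be Gaussian [4]; see [5] for a recent account. The standard methods, however, use more than a single-snapshot output cost. Deflation [6], multiuser kurtosis maximization [7] and the strict saddle objective of [8] use whitened data and constraints. The method of [9] uses a hierarchy of criteria, and the likelihood contains a determinant. Equivariant algorithms [10] have updates that depend on one output snapshot, but are not defined as the gradient of such a cost. The closest work we know is that of Isomura and Toyoizumi [11], who proposed a particular single-snapshot output cost and studied the stability of its solutions. We are not aware of a characterization of the sources for which a cost of this kind exists.

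We obtain two results for noise-free mixtures:

- For symmetric sources of finite variance, we characterize when a single-snapshot output cost can have only separating global minima. Whenever it can, there is also one with only separating *local* minima. Constant modulus sources are the only obstruction besides the Gaussian one.
- For proper complex sources of equal kurtosis, we give sufficient conditions and necessary conditions, both independent of the number of sources, for the cost in [1] to have no false minima.

Section II states the problem and Section III proves the characterization. Section IV treats the multiuser CMA and the passage to finitely many samples. Section V gives examples.

## II. DATA MODEL AND PROBLEM FORMULATION

### A. Cost Functions

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. We observe i.i.d. snapshots $\mathbf x_n=\mathbf A\mathbf s_n$ of $K\ge2$ sources, where $\mathbf A$ has full column rank. After projection onto the signal subspace, $\mathbf A$ is square and invertible. A bank of $K$ beamformers produces

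$$\mathbf y=\mathbf W^H\mathbf x=\mathbf G\mathbf s,\qquad \mathbf G=\mathbf W^H\mathbf A .$$

We use $\mathbf G\in\mathbb F^{K\times K}$ as the variable. A *single-snapshot output cost* is

$$J(\mathbf G)=E f(\mathbf G\mathbf s),\tag{1}$$

where $f$ is a Borel function for which (1) exists in $(-\infty,\infty]$ for all $\mathbf G$. A *two-snapshot output cost* is $Ef(\mathbf G\mathbf s,\mathbf G\mathbf s')$, where $\mathbf s'$ is an independent copy of $\mathbf s$. The multiuser cost of [1] is

$$J_\alpha(\mathbf G)=E\Big[\sum_{i}(|y_i|^2-1)^2+\alpha\sum_{i\ne j}|y_i|^2|y_j|^2\Big],\qquad\alpha>0.\tag{2}$$

### B. Problem Formulation

A matrix is *separating* if every row and every column has exactly one nonzero entry. A minimum that is not separating is *false*. We ask for which sources $f$ can be chosen so that (1) attains its infimum and has no false minima. The function $f$ may depend on the source distributions, but not on $\mathbf A$.

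## III. THE EXISTENCE OF SEPARATING COST FUNCTIONS

### A. Main Result

A *phase matrix* is a diagonal matrix over $\mathbb F$ with unimodular diagonal entries. The *orbit* of $\mathbf G$ consists of all $\mathbf D\mathbf G$ with $\mathbf D$ a phase matrix. Derivatives are taken with respect to real coordinates.

*Definition 3.1:* A *second-order point* of a $C^2$ function on a manifold of matrices is a stationary point with positive semidefinite Hessian. The function is *strictly separating* if every second-order point is a separating matrix at which the kernel of the Hessian is the tangent space of the orbit.

Thus all local minima of a strictly separating function separate, and every other stationary point has a direction of negative curvature. In this section we assume the following.

A1) The sources are independent, and $E|s_l|^2=1$.

A2) For every unimodular $\theta\in\mathbb F$, the variable $\theta s_l$ has the distribution of $s_l$.

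*Theorem 3.1:* Under A1) and A2), the following are equivalent.

(a) At most one source is Gaussian, and no source has constant modulus.

(b) Some single-snapshot output cost attains its infimum, and does so only at separating matrices.

(c) There is a real polynomial $\pi$ such that the cost (1) with

$$f(\mathbf y)=\|\mathbf y\|^2+e^{-\|\mathbf y\|^2}\pi(|y_1|^2,\dots,|y_K|^2)\tag{3}$$

is strictly separating.

Moreover, a coercive, strictly separating two-snapshot output cost exists if and only if at most one source is Gaussian.

### B. Proof of Theorem 3.1

The second term of (3) is a Schwartz function. The cost is therefore coercive and $C^2$, and it is smooth on the nonsingular matrices. In particular, (c) implies (b).

Next we show that (b) implies (a). If two sources are Gaussian, rotating the corresponding columns of a separating minimizer by $45^\circ$ preserves the distribution of $\mathbf y$ and gives a false minimizer. This argument also applies to two snapshots.

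If $|s_l|=1$ almost surely, then $s_l\mathbf s'$ has the distribution of $\mathbf s$, by A1) and A2). Fubini's theorem gives

$$J(\mathbf G)=Ef(\mathbf G\mathbf s's_l)=E_{\mathbf s'}\,J(\mathbf G\mathbf s'\mathbf e_l^T).\tag{4}$$

Hence if $\mathbf G$ is a global minimizer, so is $\mathbf G\mathbf s'\mathbf e_l^T$ for almost every $\mathbf s'$. These matrices have rank at most one, so (b) fails.

It remains to prove that (a) implies (c). We shrink the set of minima in stages, each time adding a term of much smaller weight.

Call a function or a set *invariant* if it is preserved by left and right multiplication by phase matrices. Say that $F$ *selects* $\mathcal M'$ in $\mathcal M$ if the second-order points of $F|_{\mathcal M}$ form the compact submanifold $\mathcal M'$, and the kernel of the Hessian at each of them is the tangent space of $\mathcal M'$.

*Lemma 3.2:* Let $\mathcal M'\subset\mathcal M$ be closed invariant manifolds, with $\mathcal M'$ consisting of nonsingular matrices. Let $F,F'$ be invariant $C^2$ functions that are smooth near $\mathcal M'$. Suppose that $F$ selects $\mathcal M'$ in $\mathcal M$ and that $F'|_{\mathcal M'}$ is strictly separating. If the stationary points of $(F+\varepsilon F')|_{\mathcal M}$ stay bounded as $\varepsilon\downarrow0$, then this function is strictly separating for all small $\varepsilon>0$.

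The proof is in Appendix I. Steps 1–3 below combine four known devices: the rank deficiency argument for factorized convex problems [12], Gaussian damping [13], weighted covariances [14] inside Brockett's trace function [15], and deflation [6].

*Step 1: Forcing full rank.* Put $\mathbf S=\mathbf G^H\mathbf G$ and $Z=\mathbf s^H\mathbf S\mathbf s=\|\mathbf y\|^2$. Define

$$F_0(\mathbf G)=\Psi(\mathbf S)=E[Z+2e^{-Z}],\qquad\text{so that}\qquad \nabla\Psi=E[(1-2e^{-Z})\mathbf s\mathbf s^H].$$

Suppose $\mathbf s^H\mathbf B\mathbf s=0$ almost surely for a Hermitian $\mathbf B$. Averaging over sign changes of the sources shows that $\sum_lB_{ll}|s_l|^2$ and each cross term vanish separately. The $|s_l|$ are independent and nonconstant, so $B_{ll}=0$. By A2) the other entries vanish too.

Consequently $\Psi$ is strictly convex on the positive semidefinite cone. It is coercive, so it has a unique minimizer $\mathbf C$, which is diagonal by symmetry.

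We claim that $\mathbf C$ is nonsingular. Since $\nabla\Psi(\mathbf 0)=-\mathbf I$, we have $\mathbf C\ne\mathbf 0$, and so $Z$ is nonconstant at $\mathbf S=\mathbf C$. Optimality under scaling gives $E[(1-2e^{-Z})Z]=0$. The two factors have positive covariance, hence

$$E[1-2e^{-Z}]<0.$$

If $C_{ll}=0$, then $s_l$ is independent of $Z$, and this negative number is the derivative of $\Psi$ in the direction $\mathbf e_l\mathbf e_l^T$. That contradicts minimality.

Now let $\mathbf G$ be a second-order point of $F_0$, so that $\mathbf G\nabla\Psi=\mathbf 0$. Suppose $\mathbf w^H\mathbf G=\mathbf 0$ for a unit vector $\mathbf w$. Adding $\varepsilon\mathbf w\mathbf v^H$ to $\mathbf G$ adds $\varepsilon^2\mathbf v\mathbf v^H$ to $\mathbf S$, so $\nabla\Psi\succeq0$. Together with $\mathbf S\nabla\Psi=\mathbf 0$, this makes the singular matrix $\mathbf S$ a minimizer of $\Psi$, which is impossible.

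Thus $\mathbf G$ is nonsingular, $\nabla\Psi=\mathbf 0$ and $\mathbf S=\mathbf C$. At such a point the Hessian in the direction $\boldsymbol\Delta$ is $2E[e^{-Z}(\mathbf s^H\mathbf B\mathbf s)^2]$, with $\mathbf B=\mathbf G^H\boldsymbol\Delta+\boldsymbol\Delta^H\mathbf G$. It vanishes only for $\mathbf B=\mathbf 0$. Therefore $F_0$ selects

$$\mathcal M_0=\{\mathbf U\mathbf C^{1/2}:\mathbf U^H\mathbf U=\mathbf I\}$$

in $\mathbb F^{K\times K}$.

*Step 2: Sorting the sources by distribution.* On $\mathcal M_0$ we have $\mathbf y=\mathbf U\mathbf z$ with $\mathbf z=\mathbf C^{1/2}\mathbf s$. For any polynomial $h$,

$$E[e^{-\|\mathbf y\|^2}h(\mathbf y)]=E[e^{-\|\mathbf z\|^2}]\;\tilde E\,h(\mathbf U\mathbf z),\tag{5}$$

where $\tilde E$ refers to the distribution of $\mathbf z$ reweighted by $e^{-\|\mathbf z\|^2}$. Under $\tilde E$ the $z_l$ are independent and satisfy A2), and $|z_l|^2$ has a moment generating function near zero. Also, $z_l$ is Gaussian under $\tilde E$ only if $s_l$ is Gaussian. Group the indices into *classes* according to the reweighted distribution of $z_l$.

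For a real polynomial $\chi$, put $\gamma_l=\tilde E[\chi(\|\mathbf z\|^2)|z_l|^2]$. If $\gamma_l=\gamma_m$ for every $\chi$, then for small $|\omega|$

$$\tilde E[e^{\omega\|\mathbf z\|^2}|z_l|^2]=\tilde E[e^{\omega\|\mathbf z\|^2}|z_m|^2].$$

By independence, the moment generating functions of $|z_l|^2$ and $|z_m|^2$ then have the same logarithmic derivative, so $l$ and $m$ are in the same class. A real vector space is not a finite union of proper subspaces. We can therefore fix $\chi$ so that $\gamma_l=\gamma_m$ exactly when $l$ and $m$ are in the same class.

Let $F_1$ be the left side of (5) for $h=-\chi(\|\mathbf y\|^2)\sum_k\gamma_k|y_k|^2$. With $\boldsymbol\Gamma=\operatorname{diag}(\gamma_l)$, its restriction to $\mathcal M_0$ is a positive multiple of $-\operatorname{tr}(\boldsymbol\Gamma\mathbf U\boldsymbol\Gamma\mathbf U^H)$.

At a stationary point, $\boldsymbol\Gamma$ commutes with $\mathbf U\boldsymbol\Gamma\mathbf U^H$. In a common eigenbasis, with respective eigenvalues $\gamma_k$ and $\gamma'_k$, the Hessian along $e^{\varepsilon\boldsymbol\Omega}\mathbf U$, for skew-Hermitian $\boldsymbol\Omega$, is a positive multiple of

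$$\sum_{k,l}(\gamma_k-\gamma_l)(\gamma'_k-\gamma'_l)|\Omega_{kl}|^2 .$$

This form is nonnegative exactly when the two lists are similarly ordered. Since they are rearrangements of each other, that means $\mathbf U\boldsymbol\Gamma\mathbf U^H=\boldsymbol\Gamma$. The kernel then consists of the $\boldsymbol\Omega$ that commute with $\boldsymbol\Gamma$. So $F_1$ selects in $\mathcal M_0$ the set $\mathcal M_1$ on which $\mathbf U$ is block diagonal with respect to the classes.

*Step 3: Separating within a class.* For $k=1,\dots,K$, let $\mathcal M_{k+1}$ be the subset of $\mathcal M_k$ on which row $k$ has a single nonzero entry. If $k$ is alone in its class, take $F_{k+1}=0$.

Otherwise $z_k$ is non-Gaussian under $\tilde E$, by (a). Let $m\ge2$ be the smallest integer for which $\tilde E|z_k|^{2m}$ differs from the corresponding moment of a Gaussian variable satisfying A2) with the same variance. Call the difference $\delta$. All lower order moments agree with the Gaussian ones, so expanding the power gives, on $\mathcal M_k$,

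$$\tilde E|y_k|^{2m}=\text{const}+\delta\sum_l|U_{kl}|^{2m}.$$

Let $F_{k+1}$ be the left side of (5) for $h=-|y_k|^{2m}/\delta$.

Locally on $\mathcal M_k$, row $k$ of $\mathbf U$ ranges over the unit sphere in those columns of its class that earlier rows do not occupy. The map to this sphere is a submersion. On the sphere, $-\sum_l|u_l|^{2m}$ has negative second derivative along a transfer of power between two nonzero coordinates. At a coordinate vector it has a minimum that is nondegenerate up to phase. Hence $F_{k+1}$ selects $\mathcal M_{k+1}$ in $\mathcal M_k$.

*Step 4: Assembling the cost.* All the functions and manifolds above are invariant. The set $\mathcal M_{K+1}$ is a finite union of orbits of separating matrices, so the zero function is strictly separating on it.

Apply Lemma 3.2 repeatedly, from the smallest manifold to the largest. We obtain weights for which

$$F_0+\varepsilon_1\big(F_1+\varepsilon_2(F_2+\dots+\varepsilon_{K+1}F_{K+1})\big)$$

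is strictly separating on $\mathbb F^{K\times K}$. Boundedness of the stationary points needs checking only in the last application. There the derivative under scaling of $\mathbf G$ is $2\|\mathbf G\|_F^2+O(1)$. The resulting cost has the form (3), which proves (c).

For two snapshots, replace $F_0$ by

$$E\big[|\mathbf y^H\mathbf y'|^2-2\|\mathbf y\|^2\big]=\|\mathbf S-\mathbf I\|_F^2-K .$$

By the argument at the end of Step 1, this selects $\mathcal M_0$ with $\mathbf C=\mathbf I$. Its derivative under scaling tends to infinity with $\|\mathbf G\|_F$. Steps 2–4 did not use the condition on the moduli, so they complete the proof. □

## IV. THE SINGLE-SNAPSHOT MULTIUSER CMA

### A. The Location of Local Minima

The weights in Theorem 3.1 are not explicit. We now show that (2) itself works for sources of equal kurtosis, with a weight that is explicit and independent of $K$. Let $\mathbb F=\mathbb C$, and replace A2) by

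A3) $Es_l=Es_l^2=0$ and $E|s_l|^4=\kappa<\infty$ for all $l$.

Here $\kappa\ge1$, with equality exactly for constant modulus sources.

*Theorem 4.1:* Assume A1) and A3), and let $K\ge2$.

(a) The cost $J_\alpha$ is strictly separating if

$$1<\kappa<2,\quad \frac6{\kappa+5}\le\alpha<1,\qquad\text{or}\qquad \kappa>2,\quad 1<\alpha\le1+\frac1{8\kappa^2}.$$

Its local minima are then the $K!$ separating orbits on which every output has power $1/(\kappa+\alpha(K-1))$.

(b) It has a false local minimum if $(1-\alpha)(2-\kappa)\le0$ or $|\alpha-2/\kappa|>1$.

(c) For $K=2$, it has no false local minimum if and only if $(1-\alpha)(2-\kappa)>0$ and $|\alpha-2/\kappa|<1$.

For $1<\kappa<2$, the interval in (a) has length $(\kappa-1)/(\kappa+5)$. By (b), no valid interval is longer than $2(\kappa-1)/\kappa$. The ratio is below 12. The admissible range thus closes linearly as the sources approach constant modulus, uniformly in $K$.

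### B. Proof of Theorem 4.1

Write $P_{kl}=|g_{kl}|^2$, with row sums $r_k$, column sums $c_l$ and total $T$. Let $\mathbf M=\mathbf G\mathbf G^H$. For all $i,j$,

$$E|y_i|^2|y_j|^2=r_ir_j+|M_{ij}|^2+(\kappa-2)\sum_lP_{il}P_{jl}.$$

Therefore

$$\begin{aligned}J_\alpha={}&K-2T+\alpha\Big[T^2+\|\mathbf M\|_F^2+(\kappa-2)\sum c_l^2\Big]\\&+(1-\alpha)\Big[2\sum r_k^2+(\kappa-2)\sum P_{kl}^2\Big].\end{aligned}\tag{6}$$

Suppose $(1-\alpha)(2-\kappa)>0$, and put $t=\alpha/|1-\alpha|$ and $\beta=|2-\kappa|$. If $\kappa<2$, let $(a,d)=(2,t\beta)$. If $\kappa>2$, let $(a,d)=(t\beta,2)$ and replace $\mathbf G$ by its transpose. In both cases $J_\alpha=K-2T+\alpha T^2+|1-\alpha|Q$, where

$$Q=t\|\mathbf M\|_F^2+a\sum r_k^2-d\sum c_l^2-\beta\sum P_{kl}^2,\qquad ad=2t\beta,\quad a>\beta.\tag{7}$$

Put $\tau=t-d$. Substitution shows that $\tau-\beta/2$ has the sign of $1-|\alpha-2/\kappa|$.

With $\lambda=(1-\alpha T)/|1-\alpha|$, the stationarity condition is

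$$(\mathbf M\mathbf G)_{kl}=\nu_{kl}\,g_{kl},\qquad t\nu_{kl}=\lambda-ar_k+dc_l+\beta P_{kl}.\tag{8}$$

For a direction $\boldsymbol\Delta$, let $\rho_{kl}=\operatorname{Re}(\bar g_{kl}\Delta_{kl})$, with row sums $\rho_{k\cdot}$ and column sums $\rho_{\cdot l}$. The second derivative of $J_\alpha$ is $4|1-\alpha|H+8\alpha(\sum\rho_{kl})^2$, where

$$\begin{aligned}H&=tB(\boldsymbol\Delta)+2a\sum\rho_{k\cdot}^2-2d\sum\rho_{\cdot l}^2-2\beta\sum\rho_{kl}^2,\\ B(\boldsymbol\Delta)&=\|\mathbf G^H\boldsymbol\Delta\|_F^2+\|\boldsymbol\Delta\mathbf G^H\|_F^2+\operatorname{Re}\operatorname{tr}[(\mathbf G^H\boldsymbol\Delta)^2]-\sum\nu_{kl}|\Delta_{kl}|^2.\end{aligned}\tag{9}$$

*Lemma 4.2:* Suppose $\tau>2\beta$. Put $\eta=\beta/(\tau-2\beta)$ and $\eta'=(\beta+a\eta)/t$, and assume

$$\eta\le\tfrac14,\qquad\eta'\le\tfrac14,\qquad a\eta^2\le\beta/8.\tag{10}$$

Let a square matrix $\mathbf G\ne\mathbf 0$ satisfy (8) for some real $\lambda$, and let $H\ge0$ whenever $\sum\rho_{kl}=0$. Then $\mathbf G$ is separating.

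*Proof:* We first show that $\mathbf G$ is nonsingular, and then that its largest entry is alone in its row and column.

Let $u=P_{ij}$ be the largest of the $P_{kl}$, and choose the phase of row $i$ so that $g_{ij}=\sqrt u$. Let $\sigma$ be the smallest eigenvalue of $\mathbf M$. All $r_k$ and $c_l$ are at least $\sigma$. Put $\delta_r=r_{\max}-\sigma$ and $\delta_c=c_{\max}-\sigma$.

Take $\boldsymbol\Delta=\sqrt{-1}\,\mathbf w\mathbf v^H$, where $\mathbf w,\mathbf v$ are unit left and right singular vectors for $\sqrt\sigma$. All row and column sums of $\rho$ vanish, and $B=\sigma-\sum\nu_{kl}|w_k|^2|v_l|^2$. Hence $\sigma\ge\min\nu_{kl}$, which gives

$$t\sigma\ge\lambda-ar_{\max}+d\sigma.\tag{11}$$

With $\mathbf S=\mathbf G^H\mathbf G$, equation (8) also gives

$$\sum_l\nu_{kl}P_{kl}=(\mathbf M^2)_{kk}\ge r_k^2,\qquad\sum_k\nu_{kl}P_{kl}=(\mathbf S^2)_{ll}\ge c_l^2.\tag{12}$$

For the largest row and column, these imply

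$$tr_{\max}\le\lambda-ar_{\max}+dc_{\max}+\beta u,\qquad tc_{\max}\le\lambda-a\sigma+dc_{\max}+\beta u .$$

Subtracting (11) yields $\delta_r\le\Theta:=(d\delta_c+\beta u)/t$ and $\tau\delta_c\le a\Theta+\beta u$. Since $ad=2t\beta$, we get $\tau\Theta\le2\beta\Theta+\beta u$, that is, $\Theta\le\eta u$.

Write $r=r_i$, $c=c_j$ and $\nu=\nu_{ij}$. It follows that, for all $k,l$,

$$\sigma\ge r-\eta u\ge\tfrac34r\ge\tfrac34u,\qquad|\nu_{il}-\nu|\le\eta u,\qquad|\nu_{kj}-\nu|\le\eta'u.\tag{13}$$

In particular, $\mathbf G$ is nonsingular.

Put $r'=r-u$, $c'=c-u$, $p=u/r$ and $q=u/c$. Row $i$ of $(\mathbf M-\nu\mathbf I)\mathbf G$ has entries $(\nu_{il}-\nu)g_{il}$, so its squared norm is at most $\eta^2u^2r'$. Column $j$ of $\mathbf G(\mathbf S-\nu\mathbf I)$ is bounded in the same way. Dividing by $\sigma$ gives

$$\mu:=\sum_{k\ne i}|M_{ik}|^2\le\tfrac43\eta^2p\,ur',\qquad\sum_{l\ne j}|S_{lj}|^2\le\tfrac43\eta'^2uc'.\tag{14}$$

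By (12) and (13), $r|\nu-r|\le\mu+\eta ur'$, and similarly for the column. Thus

$$|\nu-r|\le\tfrac43\eta\,pr'\le\tfrac13pr',\qquad|\nu-c|\le\tfrac43\eta'qc'\le\tfrac13qc'.\tag{15}$$

We now test the direction

$$\boldsymbol\Delta=\nu\boldsymbol\Delta_1-\boldsymbol\Delta_2,\qquad\boldsymbol\Delta_1=\mathbf e_i\mathbf e_j^T,\quad\boldsymbol\Delta_2=\mathbf G\mathbf e_j\mathbf e_i^T\mathbf G .$$

We have $B(\boldsymbol\Delta_1)=r+c+u-\nu$. By (8), the bilinear form associated with $B$ takes the value $\nu u+rc$ at $(\boldsymbol\Delta_1,\boldsymbol\Delta_2)$. By (8) and (12),

$$B(\boldsymbol\Delta_2)=\nu^2u+\sum_{k,l}P_{kj}P_{il}(\nu_{kj}+\nu_{il}-\nu_{kl}).$$

The row and column terms of (8) cancel in the combination

$$t(\nu_{kj}+\nu_{il}-\nu_{kl}-\nu)=\beta(P_{kj}+P_{il}-P_{kl}-u),$$

which vanishes if $k=i$ or $l=j$. Let $X=\sum_{l\ne j}P_{il}^2\le ur'$ and $Y=\sum_{k\ne i}P_{kj}^2\le uc'$. Collecting terms, we obtain

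$$tB(\boldsymbol\Delta)\le-t\nu(\nu-r)(\nu-c)+\beta(r'Y+c'X-ur'c').$$

Row $i$ and column $j$ alone give $\sum\rho_{kl}^2\ge u[(\nu-u)^2+X+Y]$. By (8), $\sum\rho_{kl}=0$. For $k\ne i$ we have $\rho_{k\cdot}=-\operatorname{Re}(M_{ik}g_{kj})$, so $\sum_{k\neq i}|\rho_{k\cdot}|\le\sqrt{\mu c'}$. Hence $\sum_k\rho_{k\cdot}^2\le2\mu c'$, and

$$\begin{aligned}0\le H\le{}&t\nu|\nu-r||\nu-c|+4a\mu c'\\&+\beta\big[(r'-2u)Y+(c'-2u)X-ur'c'-2u(\nu-u)^2\big].\end{aligned}\tag{16}$$

We bound the three terms as multiples of $L=\beta ur'c'$.

- By (15), $0<\nu\le4r/3$, and by (10), $t\eta\eta'=\beta\eta+a\eta^2\le3\beta/8$. So the first term is at most $\frac89qL$.
- By (10) and (14), the second is at most $\frac23pL$.
- We have $r'-2u\le(1-p)r'$ and $c'-2u\le(1-q)c'$. By (15), $(\nu-u)^2\ge r'c'(1-p/3-q/3)$. So the third is at most $-(1+p/3+q/3)L$.

Since $p,q\le1$, their sum is at most $(-1+p/3+5q/9)L\le-L/9$. Therefore $r'c'=0$.

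If $r'=0$, then $\mu=uc'$, and (14) forces $c'=0$. The converse follows in the same way. So $g_{ij}$ is alone in its row and column. Deleting that row and column leaves a nonsingular block that satisfies the same hypotheses, and induction finishes the proof. □

To prove (a), we verify (10).

For $1<\kappa<2$, the hypothesis says that $\tau=t(\kappa-1)\ge6$. Since $\beta<1$ and $a=2$, we get $\eta\le\beta/4$, $a\eta^2\le\beta/8$ and $\eta'\le(3/2)/6$.

For $\kappa>2$ we have $t\ge8\kappa^2$, so $\tau-2\beta=t-2\kappa+2\ge t\beta/\kappa$. Thus $\eta\le\kappa/t$, $a\eta^2\le\beta\kappa^2/t$ and $\eta'\le\beta(1+\kappa)/t\le\kappa^2/t$. Again (10) holds.

The Hessian at $\mathbf G=\mathbf 0$ is negative definite, so every second-order point is separating. At a separating matrix with output powers $P_k$,

$$J_\alpha=K-2T+\alpha T^2+(\kappa-\alpha)\sum P_k^2.\tag{17}$$

Since $\kappa\ne\alpha$, stationarity forces all $P_k$ to equal $P=1/(\kappa+\alpha(K-1))$. At $\mathbf G=\sqrt P\,\mathbf I$, formula (9) becomes

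$$\frac HP=2(\tau+a-\beta)\sum_k(\operatorname{Re}\Delta_{kk})^2+\beta\sum_{k\ne l}|\Delta_{kl}|^2+t\sum_{k<l}|\Delta_{kl}+\bar\Delta_{lk}|^2 .$$

This vanishes only along the orbit. By symmetry the same holds at the other separating stationary points, which proves (a). Parts (b) and (c) are proved in Appendices II and III. □

### C. Finitely Many Samples

Let $J^N(\mathbf G)=N^{-1}\sum_{n\le N}f(\mathbf G\mathbf s_n)$. Strict separation passes to $J^N$ by a standard argument; see [16] for quantitative results of this kind.

*Corollary 4.3:* Take the cost of Theorem 3.1(c) or Theorem 4.1(a), under the respective assumptions. Almost surely there is an $N_0$, independent of $\mathbf A$, such that for $N\ge N_0$ the orbits of local minima of $J^N$ correspond one to one to those of $J$. They converge to these separating orbits.

*Proof:* At a stationary point the derivative under scaling vanishes. For (3), this bounds the average of $\|\mathbf y_n\|^2$ by a constant. For (2) it gives $\min(1,\alpha)\sum\|\mathbf y_n\|^4\le\sum\|\mathbf y_n\|^2$, with the same consequence. The sample covariance of the sources tends to $\mathbf I$, so eventually all stationary points lie in a fixed ball.

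On this ball, $f(\mathbf G\mathbf s)$ and its first two derivatives are continuous in $\mathbf G$ and have integrable envelopes. The uniform law of large numbers gives $J^N\to J$ in $C^2$, and the stability property in Appendix I applies. The matrix $\mathbf A$ does not occur in $J^N(\mathbf G)$. □

## V. EXAMPLES FOR DIGITAL MODULATIONS

The table evaluates Theorem 4.1 for equiprobable symbols. It lists weights for which (2) has no false local minima.

| Sources | $\kappa$ | Exact range for $K=2$ | Range valid for every $K$ |
|---|---|---|---|
| QPSK | $1$ | empty | empty |
| 16-QAM | $33/25$ | $17/33<\alpha<1$ | $75/79\le\alpha<1$ |
| 64-QAM | $29/21$ | $13/29<\alpha<1$ | $63/67\le\alpha<1$ |

The first row cannot be repaired by another choice of $f$. Identity (4) needs only that multiplication by each possible value of $s_l$ preserves the distribution of $\mathbf s$. Up to a fixed phase, this holds for one QPSK source among any number of square QAM sources. In such a mixture, every single-snapshot output cost that attains its infimum also attains it at a matrix of rank at most one.

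## VI. CONCLUSION

For noise-free mixtures of independent symmetric sources with finite variance, a single-snapshot output cost can separate all sources exactly when at most one is Gaussian and none has constant modulus. In that case false local minima can be removed altogether. Constant modulus sources need an additional ingredient, and a second snapshot suffices.

For proper complex sources with common kurtosis $\kappa\notin\{1,2\}$, the cost (2) already has no false minima for suitable $\alpha$. We have not determined its exact range of weights for $K\ge3$, and it remains open whether the range of Theorem 4.1(c) holds for every $K$.

## APPENDIX I
## PROOF OF LEMMA 3.2

Left multiplication by phase matrices acts freely on nonsingular matrices, so near such matrices we may work on the manifold of orbits.

We use the following *stability property*. Let $R_n\to R$ in $C^2$ on a compact neighborhood of all their stationary points, and let every second-order point of $R$ be nondegenerate as an orbit. Then, for large $n$, $R_n$ has exactly one second-order orbit near each of those of $R$. These orbits are nondegenerate, and there are no others.

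Indeed, limits of second-order points are second-order points. Near a nondegenerate minimum, $R_n$ has a positive definite Hessian in a fixed chart, and it has an interior minimum there.

Now put $F_\varepsilon=F+\varepsilon F'$. By boundedness, its second-order points approach $\mathcal M'$ as $\varepsilon\downarrow0$. Use tubular coordinates $(m,v)$ around $\mathcal M'$ in the manifold of orbits.

The Hessian of $F$ in $v$ is positive definite. By the implicit function theorem, $\partial_vF_\varepsilon=0$ has a unique small solution $v_\varepsilon(m)$. It is smooth in $(\varepsilon,m)$, and $v_0=0$. The function $F(m,0)$ is locally constant, and

$$R_\varepsilon(m)=\varepsilon^{-1}\big[F_\varepsilon(m,v_\varepsilon(m))-F(m,0)\big]\longrightarrow F'(m,0)\quad\text{in }C^2 .$$

By the Schur complement, the second-order points of $F_\varepsilon$ correspond to those of $R_\varepsilon$, and nondegeneracy is preserved. The stability property therefore gives exactly one second-order orbit of $F_\varepsilon$ near each second-order orbit of $F'|_{\mathcal M'}$. All are nondegenerate, and there are no others.

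It remains to show that these orbits separate exactly. Right multiplication by a phase matrix $\mathbf D$ is an isometry that preserves $F_\varepsilon$ and fixes every separating orbit. By uniqueness, it also fixes the nearby second-order orbit. Thus each $\mathbf G$ in that orbit satisfies $\mathbf G\mathbf D=\mathbf D'\mathbf G$ for some phase matrix $\mathbf D'$.

Taking for $\mathbf D$ the sign change of one column shows that no row has two nonzero entries. Since $\mathbf G$ is nonsingular, it is separating. □

## APPENDIX II
## FALSE MINIMA: PROOF OF THEOREM 4.1(b)

The cost (2) is coercive, so it has a global minimizer. If that minimizer is false, we are done. Otherwise, (17) shows that its output powers are equal, or, when $\kappa=\alpha$, can be equalized without changing the cost.

Suppose $(1-\alpha)(2-\kappa)\le0$, and rotate two rows of this minimizer by $45^\circ$. In (6) only $\sum P_{kl}^2$ changes. It decreases and its coefficient is nonnegative, so we obtain a false global minimizer.

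Suppose $\kappa>2$ and $\alpha\ge2$. The quartic part of (17) is $T^2(\kappa+\alpha(K-1))/K$. A matrix with one nonzero row, whose entries all have squared modulus $T/K$, has quartic part $T^2(\kappa+2(K-1))/K$. This is no larger, so again there is a false global minimizer.

In the remaining cases, (7) holds with $0\le\tau<\beta/2$. Let the only nonzero entries of $\mathbf G$ be given by

$$P_{11}=P_{21}=\frac\lambda{a+2\tau-\beta},\qquad P_{kk}=\frac\lambda{a+\tau-\beta}\quad(k\ge3),$$

where $\lambda>0$ solves $|1-\alpha|\lambda=1-\alpha T$. Then $\mathbf S$ is diagonal. The quantity

$$t(c_l-\nu_{kl})=\tau c_l+ar_k-\beta P_{kl}-\lambda$$

vanishes on the support of $\mathbf G$, so (8) holds. Off the support it is at least $(\beta-2\tau)r_k>0$.

In (9) we have $\|\boldsymbol\Delta\mathbf G^H\|_F^2=\sum c_l|\Delta_{kl}|^2$. The first and third terms of $B$ add up to $\frac12\|\mathbf G^H\boldsymbol\Delta+\boldsymbol\Delta^H\mathbf G\|_F^2\ge2\sum\rho_{\cdot l}^2$. Since each row has one nonzero entry,

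$$H\ge\sum t(c_l-\nu_{kl})|\Delta_{kl}|^2+2\tau\sum\rho_{\cdot l}^2+2(a-\beta)\sum\rho_{kl}^2 .$$

This is positive except along the orbit, on which the cost is constant. Hence $\mathbf G$ is a false local minimum. □

## APPENDIX III
## TWO SOURCES: PROOF OF THEOREM 4.1(c)

By part (b), we may assume (7) with $\tau\ge\beta/2$. Optimizing the scale identifies the local minima of $J_\alpha$ with those of $Q$ on $T=1$.

Represent row $k$, up to phase, by

$$\mathbf v_k=\big(2\operatorname{Re}(g_{k1}\bar g_{k2}),\ 2\operatorname{Im}(g_{k1}\bar g_{k2}),\ P_{k1}-P_{k2}\big)\in\mathbb R^3,$$

so that $\|\mathbf v_k\|=r_k$. Put $\mathbf p=\mathbf v_1+\mathbf v_2$ and $\mathbf q=\mathbf v_1-\mathbf v_2$. The constraint $T=1$ is equivalent to

$$\|\mathbf p\|^2+\|\mathbf q\|^2=1+(\mathbf p^T\mathbf q)^2,\qquad\|\mathbf p\|,\|\mathbf q\|\le1.\tag{18}$$

With $b=a-\beta/2>\beta/2$, substitution in (7) gives

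$$2Q=\tau+b(\|\mathbf p\|^2+\|\mathbf q\|^2)+t(p_1^2+p_2^2)+(\tau-\tfrac\beta2)p_3^2-\tfrac\beta2q_3^2.\tag{19}$$

Let $\tau>\beta/2$. Fix the directions of $\mathbf p$ and $\mathbf q$, and let $\gamma$ be the squared cosine of their angle. In the variables $\xi=\|\mathbf p\|^2$ and $\zeta=\|\mathbf q\|^2$, expression (19) is $\tau+b_1\xi+b_2\zeta$, with $b_1>b\ge b_2>0$.

The constraint is the curve $\xi+\zeta=1+\gamma\xi\zeta$ in the unit square. It is the segment $\xi+\zeta=1$ for $\gamma=0$, a strictly concave graph for $0<\gamma<1$, and the upper and right sides of the square for $\gamma=1$. In each case a local minimum must be an endpoint.

At the endpoint $\mathbf q=\mathbf 0$ the direction of $\mathbf q$ is free. Choosing $\gamma=0$ gives a descending path, because $b_1>b_2$. So every local minimum has $\mathbf p=\mathbf 0$ and $\|\mathbf q\|=1$. By (19) it then has $\mathbf q=\pm\mathbf e_3$, which means that $\mathbf G$ is separating.

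Finally, let $\tau=\beta/2$. By (18), $2Q$ equals a constant plus

$$b(\mathbf p^T\mathbf q)^2+t(p_1^2+p_2^2)-\tfrac\beta2q_3^2 .$$

Regard this as a quadratic form in $(p_1,p_2,q_3)$ with coefficients depending on $(q_1,q_2,p_3)$. Near $\mathbf p=\mathbf e_3$, $\mathbf q=\mathbf 0$, its matrix is close to $\operatorname{diag}(t,t,b-\beta/2)\succ0$. That point is therefore a local minimum. It is false, since the corresponding matrix has rank one. □
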